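\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Q}{\mathcal Q^{\mathcal N}}
\newcommand{\B}{\mathcal B^{\mathcal N}}
\newcommand{\F}{\mathcal F^{\mathcal N}}
\newcommand{\infsup}{\beta_{\mathcal B}^{\mathcal N}}
\newcommand{\Oobs}{\Omega_{\mathrm{obs}}}

\title[A short proof of a reduced basis error bound]{A Short Proof of the
Reduced Basis Error Bound for Coercive Parabolic Optimal Control Problems with
Coinciding Control and Observation Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Strazzullo, Ballarin and Rozza certify a reduced basis method for
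linear-quadratic parabolic optimal control through an explicit lower bound for
a discrete inf-sup constant. In their setting the spatial form is coercive with
constant $\gamma_a$, the control is distributed and unconstrained, the control
and observation domains coincide, and the discretization is piecewise constant
in time. For a penalization parameter $\alpha>0$, their bound is
$\gamma_a\min\{\alpha,1\}/\max\{\alpha,1\}$. Under the same hypotheses, we give
a shorter proof of this bound, of well-posedness and of the error estimate, for
steady and unsteady problems at once. We keep their test function, and reduce
the remaining estimates to the Cauchy--Schwarz inequality and
$r^2+s^2\ge 2rs$. The proof yields the bound
$2\sqrt\alpha\,\gamma_a/(1+\alpha)$, which is larger unless $\alpha=1$. We also
show that no larger factor depending only on $\alpha$ is valid for the whole
class of problems.
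\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Optimal control problems governed by parametrized partial differential
equations must often be solved for many values of a parameter
$\bmu\in\mathcal P$. Reduced basis (RB) methods lower the cost by projecting
the optimality system onto a small space. To certify the result, one divides
the dual norm of the residual by a lower bound for the Babu\v ska inf-sup
constant $\infsup(\bmu)$ of the full discrete system. This was done for
elliptic problems in \cite{NRMQ}, with a lower bound that is expensive to
compute.

Strazzullo, Ballarin and Rozza \cite{SBR} replaced that computation by a
formula. They consider linear-quadratic parabolic problems with unconstrained
distributed control, discretized by finite elements in space and piecewise
constants in time. Let $\alpha>0$ be the penalization parameter, let the
spatial form be coercive with constant $\gamma_a(\bmu)$, and let the control
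and observation domains coincide. Their main result
\cite[Theorem~3]{SBR}\footnote{Statements and numbering refer to the revised
version of \cite{SBR}. An earlier version also discusses boundary control and
distinct control and observation domains. Those cases lie outside the revised
theorem and are not treated here.} is
\begin{equation}
\label{old}
\infsup(\bmu)\ \ge\ \beta^{LB}(\bmu):=
\frac{\min\{\alpha,1\}}{\max\{\alpha,1\}}\,\gamma_a(\bmu),
\end{equation}
with the resulting error estimate and a steady counterpart. Under these same
hypotheses, our contributions are the following:
\begin{itemize}
\item[$\circ$] we derive \eqref{old}, the well-posedness of the full and
reduced problems and the error estimate from one elementary inequality,
Lemma~\ref{key}, which covers both the steady and the unsteady case;
\item[$\circ$] at no extra cost, the ratio of minimum to maximum in
\eqref{old} improves to the ratio of geometric to arithmetic mean,
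\begin{equation}
\label{new}
\beta^{\star}(\bmu):=\frac{2\sqrt\alpha}{1+\alpha}\,\gamma_a(\bmu);
\end{equation}
\item[$\circ$] by a separate example, we show that $2\sqrt\alpha/(1+\alpha)$ is
the largest factor depending only on $\alpha$ that is valid for all such
problems.
\end{itemize}

The proof in \cite{SBR}, the simplest one we know of, is already short, and we
do not replace its central idea. That idea is to test the state-adjoint pair
$(y,p)$ against $(\alpha y,p)$, so that the coupling terms cancel. We simplify
the other steps. The two summation estimates with endpoint terms, for the
forward and backward time derivatives, become one use of the Cauchy--Schwarz
inequality. The separate estimates of numerator and denominator in the inf-sup
quotient become one identity followed by $r^2+s^2\ge2rs$. The
Ne\v cas--Babu\v ska theorem, the continuity bound, the transposed inf-sup
condition and the second proof for steady problems are no longer needed.

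The cancellation occurs earlier in the work of Langer, Steinbach, Tr\"oltzsch
and Yang on the heat equation \cite{LSTY}, and a related argument for coercive
constraints is given by Gaspoz, Kreuzer, Veeser and Wollner
\cite[Remark~2.5]{GKVW}. Both papers use $\alpha$-weighted norms. Removing the
weights in \cite{LSTY} gives a constant of order $\sqrt\alpha$ as
$\alpha\to0$, so this order is not new. The last step of our lemma is the
Kantorovich inequality, in the form of \cite{GR}, for an operator with
eigenvalues $\alpha$ and $1$. Its proof by arithmetic and geometric means is
classical, see e.g.\ \cite{Newman}. We have not found the constant \eqref{new}
stated for this system. None of the cited results is used in our proofs.

Section~\ref{problem} recalls the control problem. Section~\ref{discrete}
introduces its discretization and proves the inf-sup bound, and
Section~\ref{rb} deduces the error estimate. Section~\ref{sharp}, which is not
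needed for these proofs, discusses sharpness. Section~\ref{conclusions}
concludes.

\section{Problem Formulation}
\label{problem}

This section fixes the setting, which is that of \cite{SBR}. Let
$\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, let $H=L^2(\Omega)$,
and let $Y$ be the Hilbert space of functions in $H^1(\Omega)$ that vanish on
the Dirichlet boundary. We denote by $c$ and $m$ the $L^2$ scalar products over
the control domain $\Omega_u\subseteq\Omega$ and the observation domain
$\Oobs\subseteq\Omega$. Given $\alpha>0$ and a desired state $y_d$, one
minimizes
\[
\frac12\int_0^T m(y-y_d,y-y_d)\,dt+\frac\alpha2\int_0^T c(u,u)\,dt
\]
over $u\in L^2(0,T;L^2(\Omega_u))$, subject to $y(0)=y_0$ and
\[
\langle\partial_t y,z\rangle+a(y,z)=c(u,z)+\langle G,z\rangle
\qquad\forall z\in Y,\ \text{for a.e. }t\in(0,T).
\]
Here $G\in Y^*$, and $a$ is a continuous bilinear form on $Y$, not necessarily
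symmetric. The data, the forms and the scalar product of $H$ may depend on
$\bmu$, for instance after a pull-back to a reference domain. Each argument
below concerns one arbitrary $\bmu$, which we drop from the notation.
Throughout, we assume:
\begin{enumerate}
\item[(a)] $a(w,w)\ge\gamma_a\norm{w}_Y^2$ for all $w\in Y$, with $\gamma_a>0$;
\item[(b)] $\Omega_u=\Oobs$, so that $c(p,z)=m(z,p)$ for all $p,z\in Y$.
\end{enumerate}
The control is eliminated through $\alpha u=p$ on $\Omega_u$, where $p$ is the
adjoint variable. This leaves an optimality system for the pair $(y,p)$.

\section{Space-Time Discretization and Well-Posedness}
\label{discrete}

We first write the discrete optimality system in terms of two bilinear forms,
and then prove its stability.

\subsection{The high-fidelity problem}
Let $Y^{N_h}\subset Y$ be a nonzero finite-dimensional subspace, and divide
$(0,T]$ into $N_t$ intervals of length $\Delta t$. Let $\Q$ be the space of
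functions $w=(w_1,\dots,w_{N_t})$ taking the constant value $w_k\in Y^{N_h}$ on
the $k$-th interval. On $\Q$ and $\Q\times\Q$ we use the norms
\[
\norm{w}^2=\Delta t\sum_{k=1}^{N_t}\norm{w_k}_Y^2,
\qquad
\norm{(y,p)}^2=\norm{y}^2+\norm{p}^2 .
\]
Set
\begin{align}
\label{K}
K(y,z)&=\sum_{k=1}^{N_t}(y_k,z_k)_H-\sum_{k=2}^{N_t}(y_{k-1},z_k)_H
+\Delta t\sum_{k=1}^{N_t}a(y_k,z_k),\\
\nonumber
M(y,z)&=\Delta t\sum_{k=1}^{N_t}m(y_k,z_k).
\end{align}
The bilinear form of the optimality system is
\begin{equation}
\label{B}
\B((y,p),(z,q))=K(y,z)+K(q,p)+M(y,q)-\frac1\alpha M(z,p).
\end{equation}
This is the form used in \cite[Section~3]{SBR}. Indeed, $c(p,z)=m(z,p)$ by
(b), and the backward time derivative defined there,
$\sum_{k=1}^{N_t}(p_k,q_k)_H-\sum_{k=2}^{N_t}(p_k,q_{k-1})_H$, consists of the
first two sums in $K(q,p)$. The data $y_d$, $G$ and $y_0$ enter through a
linear functional $\F$ on $\Q\times\Q$, which for our purposes can be
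arbitrary.

Given subspaces $V,W\subseteq\Q$, not both zero, put $X=V\times W$ and consider
the problem
\begin{equation}
\label{galerkin}
\text{find }x\in X\text{ such that}\quad \B(x,v)=\F(v)\quad\forall v\in X .
\end{equation}
Its inf-sup constant is
\[
\beta(X)=\inf_{0\ne x\in X}\ \sup_{0\ne v\in X}\
\frac{\B(x,v)}{\norm{x}\,\norm{v}} .
\]
The \emph{high-fidelity problem} is the case $X=\Q\times\Q$, and
$\infsup=\beta(\Q\times\Q)$.

\begin{remark}[Steady case]
\label{steady}
The steady system is \eqref{B} with $\Q=Y^{N_h}$,
$\norm{\cdot}=\norm{\cdot}_Y$, $K=a$ and $M=m$. With this reading,
Lemma~\ref{key} and Theorems~\ref{main} and~\ref{estimate} include it.
\end{remark}

\subsection{The inf-sup bound}
Recall the constants $\beta^{LB}$ and $\beta^\star$ from \eqref{old} and
\eqref{new}.

\begin{lemma}
\label{key}
Assume \textup{(a)} and \textup{(b)}. If $x=(y,p)\in\Q\times\Q$ and
$v=(\alpha y,p)$, then
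\[
\B(x,v)\ge\beta^\star\norm{x}\,\norm{v}.
\]
\end{lemma}

\begin{proof}
For $y=z=w$, the second sum in \eqref{K} is at most the first, by the
Cauchy--Schwarz inequality. Hence $K(w,w)\ge\gamma_a\norm{w}^2$ by (a); in the
steady case this is (a) itself. The two $M$ terms of $\B(x,v)$ cancel, leaving
$\alpha K(y,y)+K(p,p)$. Therefore
\[
\B(x,v)\ \ge\ \gamma_a\bigl(\alpha\norm{y}^2+\norm{p}^2\bigr)
\ =\ \gamma_a\,\frac{\alpha\norm{x}^2+\norm{v}^2}{1+\alpha}
\ \ge\ \gamma_a\,\frac{2\sqrt\alpha}{1+\alpha}\,\norm{x}\,\norm{v}.
\qedhere
\]
\end{proof}

\begin{theorem}
\label{main}
Assume \textup{(a)} and \textup{(b)}. For every $\alpha>0$ and every
$X=V\times W$ as above, problem \eqref{galerkin} has a unique solution, and
\[
\beta(X)\ \ge\ \beta^\star\ \ge\ \beta^{LB}\ >\ 0 .
\]
In particular, \eqref{old} holds.
\end{theorem}

\begin{proof}
If $(y,p)$ is a nonzero element of $X$, so is $(\alpha y,p)$, and
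Lemma~\ref{key} gives $\beta(X)\ge\beta^\star$. Next,
$\beta^\star\ge\beta^{LB}$, because both means of $\alpha$ and $1$ lie between
their minimum and their maximum. Finally, \eqref{galerkin} is a square linear
system, and its kernel is trivial since $\beta(X)>0$.
\end{proof}

\section{The Reduced Problem and Its Error Estimate}
\label{rb}

We now certify the RB approximation. Given a reduced space
$\mathcal Q_N\subseteq\Q$, the \emph{reduced problem} is \eqref{galerkin} with
$X=\mathcal Q_N\times\mathcal Q_N$. It has a unique solution by
Theorem~\ref{main}.

\begin{theorem}
\label{estimate}
Assume \textup{(a)} and \textup{(b)}. Let $x^{\mathcal N}$ be the high-fidelity
solution, and let $x_N$ be the reduced solution or any other element of
$\Q\times\Q$. Let $\mathcal R=\F-\B(x_N,\cdot)$ be the residual, with dual norm
$\norm{\mathcal R}_*$ over $\Q\times\Q$. Then
\[
\norm{x^{\mathcal N}-x_N}\ \le\ \frac{\norm{\mathcal R}_*}{\beta^\star}
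\ \le\ \frac{\norm{\mathcal R}_*}{\beta^{LB}} .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{key} with $x=x^{\mathcal N}-x_N$ gives
$\beta^\star\norm{x}\norm{v}\le\B(x,v)=\mathcal R(v)
\le\norm{\mathcal R}_*\norm{v}$, and $v\neq0$ unless $x=0$.
\end{proof}

Theorems~\ref{main} and~\ref{estimate} contain Lemmas~1--2 and Theorems~1--3 of
\cite{SBR}, together with the steady and unsteady error estimates stated there.

\begin{remark}[Separate reduced spaces]
In \cite{SBR}, state and adjoint snapshots are aggregated into one space
$\mathcal Q_N$. By Theorem~\ref{main}, stability also holds with a state space
$V$ and a different adjoint space $W$, provided the state equation is tested on
$V$ and the adjoint equation on $W$. This way of testing is also used in
\cite{KMOSV,LSTY}. For $V\ne W$ the resulting system need not be the optimality
system of a reduced control problem, and we do not claim that it is as accurate
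as the aggregated one.
\end{remark}

\section{Sharpness of the Bound}
\label{sharp}

This section shows that the factor in \eqref{new} cannot be increased, and
then evaluates the gain for the test cases of \cite{SBR}.

\subsection{An extremal family}
We write $\mathcal B_s$ and $\beta_s$ for the high-fidelity form and inf-sup
constant in the steady case, and reserve $\B$ and $\infsup$ for the unsteady
case.

\begin{theorem}
\label{optimal}
Fix $\alpha>0$, $\Delta t>0$ and $Y^{N_h}$, and give $Y$ the $H^1(\Omega)$
norm. Consider the problems with $\Omega_u=\Oobs=\Omega$,
$a=\gamma_a(\cdot,\cdot)_Y$ and $T=N_t\Delta t$. Then
\[
\inf_{\gamma_a>0}\frac{\beta_s}{\gamma_a}
=\inf_{\gamma_a>0,\ N_t\ge1}\frac{\infsup}{\gamma_a}
=\frac{2\sqrt\alpha}{1+\alpha}.
\]
The first infimum is attained if $\alpha\ne1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, it suffices to bound the two infima from above.

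\emph{Steady case.} By the spectral theorem, there are $\lambda>0$ and
$\phi\in Y^{N_h}$ with $\norm{\phi}_Y=1$ and $(\phi,z)_H=\lambda(\phi,z)_Y$ for
all $z\in Y^{N_h}$. Let $\sigma=1$ if $\alpha\le1$ and $\sigma=-1$ otherwise.
The pair $x=(\phi,\sigma\sqrt\alpha\,\phi)$ has squared norm $1+\alpha$, and
\[
\mathcal B_s(x,(z,q))
=\Bigl(\gamma_a-\frac{\sigma\lambda}{\sqrt\alpha}\Bigr)(\phi,z)_Y
+\bigl(\lambda+\sigma\sqrt\alpha\,\gamma_a\bigr)(\phi,q)_Y .
\]
The squared dual norm of this functional is the sum of the squares of the two
coefficients. Dividing by $(1+\alpha)\gamma_a^2$ and completing the square, we
get
\[
\frac{\beta_s^2}{\gamma_a^2}
\le 1-\frac{2\lambda}{\sqrt\alpha\,\gamma_a}\,\frac{|1-\alpha|}{1+\alpha}
+\frac{\lambda^2}{\alpha\gamma_a^2}
=\frac{4\alpha}{(1+\alpha)^2}
+\Bigl(\frac{\lambda}{\sqrt\alpha\,\gamma_a}
-\frac{|1-\alpha|}{1+\alpha}\Bigr)^2 .
\]
If $\alpha\ne1$, the last term vanishes for one value of $\gamma_a>0$. If
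$\alpha=1$, it tends to zero as $\gamma_a\to\infty$.

\emph{Unsteady case.} Fix $\gamma_a$, and let $(\bar y,\bar p)$ be a pair of
unit norm attaining the infimum that defines $\beta_s$. Extend it to a pair $x$
that is constant in time, so that $\norm{x}=\sqrt T$. The time differences in
\eqref{K} vanish except at one end, and so
\begin{align*}
\B(x,(z,q))
&=\Delta t\sum_{k=1}^{N_t}\mathcal B_s((\bar y,\bar p),(z_k,q_k))
+(\bar y,z_1)_H+(q_{N_t},\bar p)_H\\
&\le\bigl(\beta_s\sqrt T+\Delta t^{-1/2}\bigr)\norm{(z,q)},
\end{align*}
by the Cauchy--Schwarz inequality and $\norm{\cdot}_H\le\norm{\cdot}_Y$. Thus
$\infsup\le\beta_s+(T\Delta t)^{-1/2}$. Letting $N_t\to\infty$ reduces the
claim to the steady case.
\end{proof}

Theorem~\ref{optimal} concerns the class of problems as a whole. For an
individual problem, the inf-sup constant may exceed $\beta^\star$.

\subsection{The Graetz flow test cases}
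For $\alpha\le1$ we have
$\beta^\star/\beta^{LB}=2/\bigl(\sqrt\alpha\,(1+\alpha)\bigr)$. The two test
cases in \cite[Section~5]{SBR} use $\alpha=0.01$ and $\alpha=0.07$, where this
ratio is about $19.8$ and $7.06$. Replacing $\beta^{LB}$ by $\beta^\star$
divides the error estimators and their effectivities by these numbers. The
ratio does not depend on $\bmu$, so the greedy algorithm selects the same
snapshots and its normalized stopping criterion is unchanged. These statements
follow from the formulas; we have run no new simulations.

\section{Conclusions}
\label{conclusions}

For a coercive spatial form and coinciding control and observation domains, the
certification theory of \cite{SBR} follows from Lemma~\ref{key} and the
invertibility of an injective square matrix. The same argument gives the factor
$2\sqrt\alpha/(1+\alpha)$, which is optimal over this class. A larger multiple
of $\gamma_a$ must therefore use information other than $\alpha$. When
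$\Omega_u\ne\Oobs$, the coupling terms no longer cancel and the proof does not
apply; stability estimates for general control and observation operators can be
found in \cite{GKVW}.

\end{document}
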